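# Congruence Closure Modulo Groups with Few Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds the number of relators of the groups that a finite set of ground equations defines over uninterpreted symbols and multiple disjoint sets of group axioms. If the symbols of one of the groups occur in at most $n$ equations, then that group is the free product of an $n$-relator group and a free group, however the symbols are nested. The word problem is decidable whenever the symbols of each group occur in at most one equation. This extends Magnus's theorem on one-relator groups to congruence closure, and the bound is optimal. This paper also combines the group axioms with an arbitrary consistent equational theory over a disjoint signature. Each such theory has a threshold, possibly infinite. Up to a free factor, consistent sets of at most $n$ ground equations define exactly the $n$-relator groups when $n$ is below the threshold, and all finitely presented groups otherwise. Among the theories with a decidable uniform word problem, this characterizes those for which the combined word problem for a single ground equation is decidable.

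## 1. Introduction

Congruence closure decides the consequences of a finite set of ground equations over uninterpreted symbols in polynomial time [DST80, NO80]. Its formulation by flattening and completion [Kap97] has been extended to associative and commutative symbols [BTV03, Kap23] and to strongly shallow identities [BK22].

In [Kim25], Kim introduced congruence closure modulo the semigroup, monoid, and multiple disjoint sets of group axioms. The completion procedure given there decides the word problem when it terminates, and termination is proved when an associated group is finite. Some restriction is unavoidable, since every finite group presentation is a set of ground equations.

In group theory, the classical restriction is on the number of relators. Magnus solved the word problem for one-relator groups [Mag32], and MacManus and Vankov recently constructed a two-relator group with an undecidable word problem [MV26]. Now, each set of group axioms turns the congruence classes of ground terms into a group. This paper asks *how many relators these groups need when there are only $n$ ground equations*, and in particular whether a single ground equation has a decidable word problem.

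Two examples show what is at stake. First, let $\cdot$ and $g$ be the binary symbols of two disjoint sets of group axioms, and consider
$$g(a\cdot b,a)\cdot b\approx g(b\cdot a,a)\cdot b .$$
The first group cancels $b$ and passes $g(a\cdot b,a)\approx g(b\cdot a,a)$ to the second. The second cancels $a$ and passes $a\cdot b\approx b\cdot a$ back. With deeper nesting, each group receives arbitrarily many relations from one equation. Thus the Nelson–Oppen method [NO79] does not by itself reduce the problem to Magnus's theorem.

Second, let $g$ instead be the operation of an idempotent commutative monoid with unit $0$. Then $g(x,y)\approx0$ implies $x\approx 0$ and $y\approx 0$. For any group words $\rho_1,\ldots,\rho_q$, the single equation
$$g(\rho_1\cdot 0,\,g(\rho_2\cdot 0,\ldots,g(\rho_q\cdot 0,0)\ldots))\approx 0$$
is therefore equivalent to $\rho_1\approx1,\ldots,\rho_q\approx1$. Here one equation already gives undecidability, although the added theory is a very simple one.

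This paper shows that the second phenomenon cannot occur for the axioms considered in [Kim25]. A group whose symbols occur in at most $n$ equations is an $n$-relator group up to a free factor (Theorem 3.11). Modulo any number of disjoint sets of group axioms, the word problem is decidable if the symbols of each group occur in at most one equation (Corollary 3.16). The equations over uninterpreted symbols alone, and the terms being compared, are unrestricted.

The main idea is a counting argument. When two congruence classes of subterms are merged, one relation is charged to the theory of the head symbol of the discarded representative, and one is refunded to the theory that deduced the merge. The total charge never exceeds the number of input equations, and a dimension count shows that no charge becomes negative. For groups, a substitution then turns a bound on the charge into a presentation with that many relators.

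The argument also applies to groups combined with arbitrary consistent theories over disjoint signatures. It shows that nothing lies between the two examples: up to a free factor, consistent sets of at most $n$ equations define either just the $n$-relator groups or all finitely presented groups (Theorem 4.2). If the added theories have decidable uniform word problems, this gives a necessary and sufficient condition for decidability with a single equation (Theorem 4.4). The condition holds for all nontrivial varieties of semigroups and of groups. It holds for a nontrivial variety of monoids exactly when the variety contains a nontrivial group (Corollary 4.6).

## 2. Preliminaries

See [BN98] for terms and equational logic, and [LS77] for group presentations. The notation follows [Kim25] where possible, but all symbols have fixed arities. Constants are symbols of arity 0, and $|t|$ is the size of a term or the length of a word.

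A *theory* $\mathcal S$ is a set of equations over a countable signature $\Omega$. An *extension* of $\mathcal S$ is a superset over the same signature. A model is *nontrivial* if it has at least two elements.

Let $X$ be a finite set of new constants, and let $R$ be a finite set of equations between ground terms in $T(\Omega,X)$. The letters $x,y,z$ are also used for such constants. A *solution* of $R$ in a model of $\mathcal S$ is an interpretation of $X$ that satisfies $R$. We write $R\models_{\mathcal S}s\approx t$, or $s\approx_R^{\mathcal S}t$, if every solution of $R$ satisfies $s\approx t$. The algebra *presented* by $R$ is $\langle X\mid R\rangle_{\mathcal S}:=T(\Omega,X)/{\approx_R^{\mathcal S}}$.

The set $R$ is *consistent* if it has a solution in a nontrivial model. This depends only on the presented algebra, and it is equivalent to $R\not\models_{\mathcal S}x\approx y$ for two further constants $x,y$. The theory $\mathcal S$ is *consistent* if it has a nontrivial model.

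**Lemma 2.1.** *If $R$ is consistent, then $\langle X\mid R\rangle_{\mathcal S}$ embeds in a countably infinite model of $\mathcal S$.*

*Proof.* The presented algebra $P$ has a homomorphism into a nontrivial model $B$, so it embeds in $P\times B^{\mathbb N}$. Take the subalgebra generated by its image together with a countably infinite subset. ∎

The *uniform word problem* of $\mathcal S$ asks whether $R\models_{\mathcal S}e$, given $R$ and an equation $e$. The *one-relation word problem* is its restriction to $|R|\le1$.

A *linear model* of $\mathcal S$ is a model whose carrier is a nonzero finite-dimensional vector space $V$ and whose operations are linear maps $V^k\to V$. Every ground term over $\Omega$ has value 0 in such a model, and every $R$ has the zero solution. The semigroup, monoid, and group axioms have linear models on $\mathbb Q$, given by addition. So does a theory without axioms, by using zero maps.

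We denote by $F(X)$ the free group on $X$, and by $F_\omega$ the free group of countably infinite rank. An *$n$-relator group* is a group having a finite presentation with at most $n$ relators. The following results are used.

**Theorem 2.2** [Mag30, Mag32]. *(i) If $y\in X$ occurs in a cyclically reduced word $r$, then $X\setminus\{y\}$ freely generates a free subgroup of the group $\langle X\mid r\approx1\rangle$. (ii) The one-relation word problem of the group axioms is decidable.*

**Theorem 2.3.** *Some finitely presented group has an undecidable word problem* [Nov55, Boo59]. *It can be chosen to be a two-relator group* [MV26].

Throughout the paper, $\mathcal T=\mathcal T_0\uplus\cdots\uplus\mathcal T_m$ is a union of consistent theories over pairwise disjoint signatures $\Sigma_0,\ldots,\Sigma_m$, whose union is $\Sigma$. The theory $\mathcal T_0$ has no axioms. Its signature consists of the *uninterpreted symbols* and includes infinitely many constants. In statements about algorithms, $\Sigma_1,\ldots,\Sigma_m$ are finite.

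We denote by $E$ a finite set of ground equations over $\Sigma$. Its *congruence closure* is $\approx_E^{\mathcal T}$, and its *word problem* is to decide this relation. We denote by $n_l(E)$ the number of equations in $E$ that contain a symbol of $\Sigma_l$. If $\mathcal T_l$ is a set of group axioms, then $G_l(E)$ is the group formed by the $\approx_E^{\mathcal T}$-classes of all ground terms under the operations in $\Sigma_l$.

## 3. Congruence Closure Modulo Groups with Few Equations

### 3.1. A Closure Procedure using Ground Flat Equations

The following procedure is the Nelson–Oppen method with a particular choice of representatives. Let $N$ be a finite nonempty set of ground terms that is closed under subterms and contains both sides of each equation in $E$.

**Phase I**: Given $E$ and $N$,

1. Enumerate $N$ as $s_1,\ldots,s_p$, with each term after its proper subterms. Introduce new constants $C=\{c_1,\ldots,c_p\}$, ordered by $c_j\succ c_k$ if $j>k$.
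2. If $s_j=h(s_{j_1},\ldots,s_{j_k})$ with $h\in\Sigma_l$ and $k\ge0$, then put the flat equation $h(c_{j_1},\ldots,c_{j_k})\approx c_j$ into $D_l$. It is the *definition* of $c_j$, and $\mathcal T_l$ is said to *own* $c_j$.
3. Set $E':=\{c_j\approx c_k\mid s_j\approx s_k\in E\}$.

A *state* is a pair $(U,K)$. Here $U\subseteq E'$, and $K$ is a set of equations $d\approx c$ between constants with $d\succ c$, no two of which have the same larger side. A constant in $C$ is *live* if it is not the larger side of an equation in $K$. Rewriting with $K$ from larger to smaller sides takes each $c\in C$ to a unique live constant $c{\downarrow}$. We put
$$P_l(K):=\langle C\mid D_l\cup K\rangle_{\mathcal T_l}.$$

**Phase II**: Starting from $(E',\emptyset)$, apply the rules in Figure 1 as long as possible.

---

INPUT: $\dfrac{(U\uplus\{c'\approx c''\},\,K)}{(U,\,K\cup\{d\approx c\})}$ if $\{c'{\downarrow},c''{\downarrow}\}=\{c,d\}$ and $d\succ c$.

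DELETE: $\dfrac{(U\uplus\{c'\approx c''\},\,K)}{(U,\,K)}$ if $c'{\downarrow}=c''{\downarrow}$.

DEDUCE$_l$: $\dfrac{(U,\,K)}{(U,\,K\cup\{d\approx c\})}$ if (i) $c,d$ are live and $d\succ c$, (ii) $D_l\cup K$ is consistent for $\mathcal T_l$, and (iii) $D_l\cup K\models_{\mathcal T_l}d\approx c$.

TRIVIAL$_l$: $\dfrac{(U,\,K)}{\bot}$ if $D_l\cup K$ is not consistent for $\mathcal T_l$.

**Figure 1.** The inference rules of Phase II

---

A *derivation* is a sequence of rule applications starting from $(E',\emptyset)$. An INPUT or DEDUCE step *discards* the constant $d$. No constant is discarded twice, so a derivation has at most $p+|E|$ steps. The side conditions are not yet assumed to be decidable.

**Example 3.1.** Let $\mathcal T_1$ and $\mathcal T_2$ be the group axioms for $\cdot$ and $g$, and let $a,b,h$ be uninterpreted. Let $E=\{g(ab,a)\cdot b\approx g(ba,a)\cdot b\}$. Let $c_1,\ldots,c_8$ name $a$, $b$, $ab$, $ba$, $h(ab)$, $h(ba)$, $g(ab,a)$, $g(ba,a)$, and let $c_9,c_{10}$ name the two sides of the equation. Phase II adds:

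1: $c_{10}\approx c_9$ (INPUT.)

2: $c_8\approx c_7$ (DEDUCE$_1$, using $c_7c_2\approx c_9$ and $c_8c_2\approx c_{10}$.)

3: $c_4\approx c_3$ (DEDUCE$_2$, using $g(c_3,c_1)\approx c_7$ and $g(c_4,c_1)\approx c_8$.)

4: $c_6\approx c_5$ (DEDUCE$_0$, using $h(c_3)\approx c_5$ and $h(c_4)\approx c_6$.)

The next lemma is the standard correctness statement for this method (cf. [NO79, BT97]).

**Lemma 3.2.** *If a derivation reaches $\bot$, then every model of $\mathcal T\cup E$ is trivial. If a maximal derivation ends in $(\emptyset,K)$, then $\mathcal T\cup E$ has an infinite model, and $s_j\approx_E^{\mathcal T}s_k$ iff $c_j{\downarrow}=c_k{\downarrow}$.*

*Proof.* In any model of $\mathcal T\cup E$, give $c_j$ the value of $s_j$. This satisfies $E'$ and all $D_l$, and by induction it satisfies $K$ in every state. The first claim and the *if*-direction follow.

Suppose that no rule applies to $(\emptyset,K)$. Then each $D_l\cup K$ is consistent, and the live constants are distinct in $P_l(K)$. By Lemma 2.1, embed $P_l(K)$ in a countably infinite model of $\mathcal T_l$. Transport this model to $\mathbb N$ by a bijection that sends each live $c_j$ to $j$. Since the signatures are disjoint, these structures together form a model of $\mathcal T$. By induction on $j$, the value of $s_j$ in it is the index of $c_j{\downarrow}$. The two sides of each equation in $E'$ have the same live representative, so the model satisfies $E$. It separates $s_j$ from $s_k$ whenever $c_j{\downarrow}\neq c_k{\downarrow}$. ∎

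**Lemma 3.3.** *Let $\mathcal T_l$ be a set of group axioms. If a maximal derivation ends in $(\emptyset,K)$, then $G_l(E)\cong P_l(K)*F_\omega$.*

*Proof.* Continue $s_1,\ldots,s_p$ to an enumeration of all ground terms, with each term after its proper subterms. We add these terms to $N$ one at a time, extending the derivation to a maximal one each time.

Let $c$ name the term being added. The old steps remain valid. By Lemma 3.2, applied before and after the addition, the derivation cannot reach $\bot$ or merge two old live constants. So there is at most one further step, which adds $c\approx c'$ for an old constant $c'$. A theory $\mathcal T_k$ that does not own $c$ cannot deduce this equation, because $D_k\cup K$ is consistent and does not contain $c$. Hence the step, if present, is made by the owner of $c$.

If $\mathcal T_l$ owns $c$, then its presentation gains a generator with a definition, and possibly a redundant relation. The group is unchanged. Otherwise, the presentation gains the generator $c$ and possibly the relation $c\approx c'$. The group is then unchanged or gains a free factor $\mathbb Z$. The latter happens for each of the infinitely many uninterpreted constants outside the original $N$, since such a constant can be reinterpreted at will in an infinite model of $\mathcal T\cup E$.

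The union of all these presentations therefore presents $P_l(K)*F_\omega$. It has one generator for each ground term. Its relations identify the congruent terms, by Lemma 3.2, and record the operations of $\Sigma_l$. So it also presents $G_l(E)$. ∎

### 3.2. Cascades and Balances

A cascade describes a derivation as it is seen by a single theory.

**Definition 3.4.** A *cascade* for a theory $\mathcal S$ on a finite set $X$ of new constants is a finite sequence $\Gamma$ of equations over $X$, each labeled as an *assumption* or an *elimination*, such that every elimination

(i) has the form $x\approx t$ with $x\in X$, where $x$ occurs neither in $t$ nor in any later equation, and

(ii) follows from the preceding equations w.r.t. $\mathcal S$.

The constant $x$ in (i) is *eliminated*. The *balance* of $\Gamma$ is the number of assumptions minus the number of eliminations. Its *height* is the largest balance of a prefix, including the empty prefix. The *threshold* $\kappa(\mathcal S)$ is the least height of a consistent cascade with negative balance, or $\infty$ if there is none.

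Every solution of the assumptions is a solution of the whole cascade. Reading the eliminations backwards, we see that it is determined by its values on the constants that are not eliminated. If $\mathcal S$ is consistent, then no cascade starts with an elimination, so $\kappa(\mathcal S)\ge1$.

**Lemma 3.5.** *If $\mathcal S$ has a linear model, then $\kappa(\mathcal S)=\infty$.*

*Proof.* Let $V$ be the model, and consider a cascade on $X$ with $\alpha$ assumptions and $\varepsilon$ eliminations. The solutions of the assumptions form a subspace of $V^X$ of dimension at least $(|X|-\alpha)\dim V$. This subspace projects injectively into $V^{|X|-\varepsilon}$. Hence $\varepsilon\le\alpha$. ∎

**Definition 3.6.** In a state of a derivation, the *balance* $b_l$ of $\mathcal T_l$ is the number of discarded constants owned by $\mathcal T_l$ minus the number of DEDUCE$_l$ steps made so far.

Every discarded constant has exactly one owner, and thus
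$$b_0+\cdots+b_m=\text{the number of INPUT steps made so far}.\tag{1}$$

Let $X_l(K)$ be the set of live constants that are not owned by $\mathcal T_l$. For $c\in C$, define $w_l(c)\in T(\Sigma_l,X_l(K))$ by induction on $\succ$. If $c\in X_l(K)$, then $w_l(c):=c$. If $c$ is not live, then $w_l(c):=w_l(c{\downarrow})$. If $c$ is live with definition $h(d_1,\ldots,d_k)\approx c$ in $D_l$, then $w_l(c):=h(w_l(d_1),\ldots,w_l(d_k))$. The term $w_l(c)$ equals $c$ in $P_l(K)$, and it contains no constant of $C$ larger than $c$.

**Lemma 3.7.** *For each state $(U,K)$ of a derivation and each $l$, there is a cascade $\Gamma$ for $\mathcal T_l$ on a set $Y\subseteq C$ such that*

*(i) $X_l(K)$ is the set of constants in $Y$ that are not eliminated,*

*(ii) the inclusion $Y\subseteq C$ induces an isomorphism $\langle Y\mid\Gamma\rangle_{\mathcal T_l}\to P_l(K)$, and*

*(iii) the balance of $\Gamma$ is $b_l$, and its height is the largest value of $b_l$ so far.*

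*Proof.* Initially, take $Y=X_l(\emptyset)$ and the empty cascade. Here (ii) holds because $D_l$ only defines each owned constant in terms of smaller ones. DELETE changes nothing.

Consider a step that adds $d\approx c$ to $K$. It imposes the relation $w_l(d)\approx w_l(c)$ on $P_l(K)$, where $w_l$ is computed before the step. By (i), this relation contains no eliminated constant. If $\mathcal T_l$ does not own $d$, then $w_l(d)=d$, and $d$ does not occur in $w_l(c)$ because $d\succ c$. There are four cases.

(a) $\mathcal T_l$ owns $d$, and the step is DEDUCE$_l$. Then $P_l$, $X_l$, and $b_l$ are unchanged. Keep $\Gamma$.

(b) $\mathcal T_l$ owns $d$, and the step is not DEDUCE$_l$. Then $X_l$ is unchanged and $b_l$ increases by one. Append the assumption $w_l(d)\approx w_l(c)$.

(c) $\mathcal T_l$ does not own $d$, and the step is DEDUCE$_l$. Then $X_l$ loses $d$ and $b_l$ decreases by one. By (ii), $d\approx w_l(c)$ follows from $\Gamma$. Append it as an elimination.

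(d) $\mathcal T_l$ does not own $d$, and the step is not DEDUCE$_l$. Then $X_l$ loses $d$ and $b_l$ is unchanged. Remove $d$ from $Y$, and replace it by $w_l(c)$ throughout $\Gamma$. Substitution preserves consequences, and this substitution neither replaces nor introduces an eliminated constant. So the result is a cascade with the same labels. It presents $\langle Y\mid\Gamma,\ d\approx w_l(c)\rangle_{\mathcal T_l}$, as required. ∎

**Example 3.8.** (Continued from Example 3.1) After the four steps, $(b_0,b_1,b_2)$ is successively $(0,1,0)$, $(0,0,1)$, $(0,1,0)$, and $(0,1,0)$. The cascade for $\mathcal T_1$ consists of the assumption $c_8c_2\approx c_7c_2$, the elimination $c_8\approx c_7$, and the assumption $c_2c_1\approx c_1c_2$. Its height is 1, and $G_1(E)\cong\mathbb Z^2*F_\omega$.

**Lemma 3.9.** *The following hold in every state of a derivation.*

*(i) If $|E|\le n<\kappa(\mathcal T_k)$ for all $k$, then $0\le b_l\le n$ for all $l$.*

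*(ii) If all $\mathcal T_k$ have linear models on the same vector space, then $0\le b_l\le n_l(E)$ for all $l$.*

*Proof.* (i) By (1), it suffices to show that no balance becomes negative. Otherwise, consider the first step after which some $b_l$ is negative. In all earlier states we have $b_l\le n$ by (1). So after this step, Lemma 3.7 gives a cascade for $\mathcal T_l$ of height at most $n$ and negative balance. The step is DEDUCE$_l$, which requires $D_l\cup K$ to be consistent and does not change $P_l(K)$. Hence the cascade is consistent, contradicting $n<\kappa(\mathcal T_l)$.

(ii) Let $E_l$ consist of the equations in $E$ that contain a symbol of $\Sigma_l$. Regard the other equations as axioms, and put
$$\mathcal T':=\bigcup_{k\ne l}\mathcal T_k\ \cup\ (E\setminus E_l).$$
This is a theory over $\Sigma\setminus\Sigma_l$. The given linear models together form a linear model of $\mathcal T'$, because all ground terms have value 0. By Lemma 3.5, $\kappa(\mathcal T')=\kappa(\mathcal T_l)=\infty$.

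The given derivation yields a derivation for $E_l$ and the two theories $\mathcal T_l$ and $\mathcal T'$, with the same $N$ and the same sets $K$. Each DEDUCE$_k$ step with $k\neq l$ becomes a DEDUCE step of $\mathcal T'$. So does each INPUT step for an equation of $E\setminus E_l$, because that equation is an axiom of $\mathcal T'$ and the names of all its subterms are owned by $\mathcal T'$. The consistency condition holds by the zero solution. DELETE steps for such equations are omitted.

The balance $b_l$ is the same in both derivations. The proofs of Lemma 3.7 and of (i) do not use the special form of $\mathcal T_0$, so (i) applies to the new derivation with $n=|E_l|$. ∎

### 3.3. The Number of Relators and the Word Problem

A cascade of small height may have many assumptions. The following lemma compresses them for groups. Each elimination supplies a basis element of a free group that the relators are known to kill, and a later assumption is substituted for that element.

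**Lemma 3.10.** *A cascade of height at most $n$ for the group axioms presents an $n$-relator group.*

*Proof.* Consider a prefix of the cascade. Let $b$ be its balance, $H$ the group it presents, and $L$ the set of constants it does not eliminate. We show by induction that there is a set $Z$ of $n-b$ further letters with the following property: the homomorphism
$$\pi:F(L\cup Z)\to H,\qquad \pi(x)=x\ \ (x\in L),\qquad \pi(z)=1\ \ (z\in Z),$$
is surjective, and its kernel $M$ is the normal closure of $n$ elements $r_1,\ldots,r_n$.

For the empty prefix, take $Z=\{z_1,\ldots,z_n\}$ and $r_j=z_j$.

Suppose that the next equation is an elimination $x\approx t$. Then $H$ is unchanged and $t\in F(L\setminus\{x\})$. Put $z:=xt^{-1}$. The set $(L\setminus\{x\})\cup Z\cup\{z\}$ is another basis of the same free group, and $\pi(z)=1$. So we add $z$ to $Z$ and keep $r_1,\ldots,r_n$.

Suppose that the next equation is an assumption. It is equivalent to $\rho\approx1$ with $\rho\in F(L)$. Since $b+1\le n$, there is some $z\in Z$. Let $Z':=Z\setminus\{z\}$, and let $\varphi:F(L\cup Z)\to F(L\cup Z')$ send $z$ to $\rho$ and fix the other letters. As $\varphi$ is surjective, $\varphi(M)$ is the normal closure of $\varphi(r_1),\ldots,\varphi(r_n)$. On the other hand, $M$ is the normal closure of $(M\cap F(L))\cup Z$. Thus $\varphi(M)$ is also the normal closure of $(M\cap F(L))\cup\{\rho\}\cup Z'$, which is the kernel required for the longer prefix. ∎

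**Theorem 3.11.** *Let each of $\mathcal T_1,\ldots,\mathcal T_m$ be a set of semigroup, monoid, or group axioms, or more generally let them have linear models on the same vector space. If $\mathcal T_l$ is a set of group axioms and $n_l(E)\le n$, then $G_l(E)\cong H*F_\omega$ for an $n$-relator group $H$.*

*Proof.* Because of the zero solution, no TRIVIAL rule applies, so a maximal derivation ends in some $(\emptyset,K)$. By Lemmas 3.7 and 3.9(ii), $P_l(K)$ is presented by a cascade of height at most $n$. Now apply Lemmas 3.10 and 3.3. ∎

For balances at most one, the following property takes the place of Lemma 3.10. It also holds for some theories without inverses.

**Definition 3.12.** A theory $\mathcal S$ is *tight* if the following holds for every equation $e$, every new constant $x$, and every term $t$ not containing $x$: if $\{e\}\models_{\mathcal S}x\approx t$, then $\{x\approx t\}\models_{\mathcal S}e$.

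**Lemma 3.13.** *The theories of groups, monoids, semigroups, and semilattices (without a unit) are tight.*

*Proof.* Let $e$ imply $x\approx t$, where both equations are over $X$ and $x$ does not occur in $t$.

For groups, use the basis $(X\setminus\{x\})\cup\{z\}$ of $F(X)$, where $z=xt^{-1}$. Then $e$ is equivalent to $r\approx1$ for a cyclically reduced word $r$ in this basis. Since $r\approx1$ implies $z\approx1$, Theorem 2.2(i) shows that no letter other than $z$ occurs in $r$. So $r=z^k$, and necessarily $k=\pm1$.

For monoids, let $e$ be $u\approx v$ for words $u,v$. If $x$ occurred in both words or in neither, then rewriting with $e$ would preserve the presence of $x$. So we may assume that $x$ occurs $k\ge1$ times in $u$ and does not occur in $v$. Rewriting preserves the number of occurrences of $x$ modulo $k$. Hence $k=1$, and $u=u'xu''$. Since the word $x$ can be rewritten, either $u=x$ or $v$ is empty. If $u=x$, then the presented monoid is free on $X\setminus\{x\}$, so $t=v$. If $v$ is empty, then sending $x$ to $-|u'u''|$ and all other letters to $1$ is a solution in $(\mathbb Z,+)$. This gives $-|u'u''|=|t|$, so $u'$, $u''$, and $t$ are empty. In both cases $e$ is $x\approx t$ itself. The semigroup case is the restriction to nonempty words.

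For semilattices, view terms as nonempty subsets of $X$. As before, $x$ belongs to exactly one side of $e$. This side is $\{x\}$, because $\{x\}$ can be rewritten. The presented semilattice is then free on $X\setminus\{x\}$, so the other side is $t$. ∎

**Lemma 3.14.** *Let $N$ be enumerated by increasing size. Suppose that $\mathcal T_l$ is tight and $0\le b_l\le1$ throughout a derivation. Then one can maintain, in time polynomial in the total size of $N$, the terms $w_l(c)$ and a set $R_l$ of $b_l$ equations such that the inclusion $X_l(K)\subseteq C$ induces an isomorphism $\langle X_l(K)\mid R_l\rangle_{\mathcal T_l}\to P_l(K)$.*

*Proof.* Start with $R_l=\emptyset$, and follow the cases of Lemma 3.7. In case (a), keep $R_l$. In case (b), $R_l$ was empty, and it becomes $\{w_l(d)\approx w_l(c)\}$. In case (c), $R_l$ consists of one equation, which implies $d\approx w_l(c)$ and is equivalent to it by tightness. So $P_l(K)$ is free on $X_l(K)\setminus\{d\}$, and $R_l$ becomes empty. In case (d), replace $d$ by $w_l(c)$ in $R_l$.

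To bound the sizes, give $c_j$ weight $|s_j|$ and give each symbol of $\Sigma_l$ weight 1. The weight of a term is the sum of the weights of its symbol occurrences. By induction, $w_l(c)$ is no heavier than $c$. Also, $c$ is no heavier than $d$ when $d\succ c$. Hence case (d) does not increase weights, and every term used has size at most $|s_p|$. ∎

**Theorem 3.15.** *Let each of $\mathcal T_1,\ldots,\mathcal T_m$ be a set of semigroup, monoid, or group axioms. Given $E$ with $n_l(E)\le1$ for $1\le l\le m$, and arbitrary ground terms $s$ and $t$, one can decide whether $s\approx_E^{\mathcal T}t$ in polynomial time with oracles for the one-relation word problems of $\mathcal T_1,\ldots,\mathcal T_m$.*

*Proof.* Let $N$ consist of the subterms of $E$, $s$, and $t$, enumerated by increasing size, and run Phase II. No TRIVIAL rule ever applies. The condition of DEDUCE$_0$ is decided by ordinary congruence closure. For $l\ge1$, Lemmas 3.9(ii) and 3.13 show that Lemma 3.14 applies. So the condition of DEDUCE$_l$ is decided by asking whether $R_l\models_{\mathcal T_l}w_l(d)\approx w_l(c)$. There are polynomially many steps and queries, and Lemma 3.2 gives the answer. ∎

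**Corollary 3.16.** *Modulo any finite number of disjoint sets of group axioms, with uninterpreted symbols, the word problem for $E$ is decidable, uniformly in $E$, provided that the symbols of each group occur in at most one equation of $E$. In particular, it is decidable for a single ground equation. Neither statement holds with two equations in place of one.*

*Proof.* Combine Theorem 3.15 with Theorems 2.2(ii) and 2.3. ∎

**Remark 3.17.** The completion procedure of [Kim25] cannot terminate on all single equations. On a group presentation, a terminating run yields a finite convergent string rewriting system without length-increasing rules. Such a system gives an exponential bound on the Dehn function. However, the Dehn function of the one-relator group $\langle a,b\mid (bab^{-1})a(bab^{-1})^{-1}\approx a^2\rangle$ is not bounded by any fixed tower of exponentials [Ger92].

## 4. Congruence Closure Modulo Groups and Arbitrary Disjoint Theories

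In this section, $\mathcal T_1$ is a set of group axioms, written multiplicatively, and $\mathcal T_2,\ldots,\mathcal T_m$ are arbitrary consistent theories. We put $\kappa:=\min_l\kappa(\mathcal T_l)$. We first determine the groups defined by $n$ equations. Then we consider the word problem for a single equation, and finally varieties of semigroups, monoids, and groups.

### 4.1. The groups defined by $n$ ground equations

The next lemma turns a cascade back into ground equations. The group operations are used to make each elimination release a later assumption.

**Lemma 4.1.** *Let $n\ge\kappa$, and let $H=\langle A\mid\rho_1\approx1,\ldots,\rho_q\approx1\rangle$ be a finitely presented group whose generators are uninterpreted constants. There is a consistent $E$ with $|E|\le n$ such that $G_1(E)\cong H*F_\omega$, and a group word $u$ over $A$ satisfies $u\approx_E^{\mathcal T}1$ iff $u=1$ in $H$.*

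*Proof.* Choose $k$ with $\kappa(\mathcal T_k)\le n$. By Lemma 3.5, $k\ge2$. Passing to a prefix, we obtain a consistent cascade for $\mathcal T_k$ of height at most $n$ and balance $-1$. Concatenate $q$ copies of it on disjoint sets of constants. The result $\Gamma$ has height at most $n$ and balance $-q$. It is consistent, since the same solution can be used for every copy. We take its constants to be uninterpreted constants outside $A$.

Call the first $n$ assumptions of $\Gamma$ *initial* (all of them, if there are fewer). We give each elimination a *partner*. The partner of the $j$-th elimination is the $(n+j)$-th assumption, if there is one. This assumption comes after that elimination, because the height is at most $n$. At least $q$ eliminations are left, because the balance is $-q$. Give $q$ of them the partners $\rho_1\approx1,\ldots,\rho_q\approx1$, and give the others the partner $1\approx1$.

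Define substitutions $\sigma$ and $\tau$ that fix all constants that are not eliminated. For an elimination $x\approx t$ with partner $u\approx v$, put
$$\sigma(x):=\sigma(t)\cdot\sigma(u)\cdot\sigma(v)^{-1},\qquad \tau(x):=\tau(t).$$
This is a valid recursion from the last elimination to the first, since any eliminated constant in $t$, $u$, or $v$ is eliminated after $x$. By the group axioms,
$$\sigma(x)\approx\sigma(t)\quad\text{is equivalent to}\quad\sigma(u)\approx\sigma(v).\tag{2}$$
Let $E$ consist of the images of the initial assumptions under $\sigma$. We claim that, w.r.t. $\mathcal T$, it is equivalent to
$$E^*:=\{\rho_1\approx1,\ldots,\rho_q\approx1\}\cup\tau(\Gamma).$$

Consider a model of $\mathcal T\cup E$. It satisfies $\sigma(\Gamma)$, by induction along $\Gamma$. Indeed, the initial assumptions are covered by $E$, each elimination follows from the preceding equations, and each other assumption follows by (2) from an earlier elimination. By (2) again, the model satisfies every $\rho_j\approx1$. Reading the eliminations backwards gives $\sigma(x)\approx\tau(x)$ for all $x$. So the model satisfies $\tau(\Gamma)$.

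Conversely, a model of $\mathcal T\cup E^*$ satisfies $\tau(u)\approx\tau(v)$ for every partner $u\approx v$. Backward induction gives
$$\sigma(x)\approx\tau(t)\cdot\tau(u)\cdot\tau(v)^{-1}\approx\tau(x).$$
So the model satisfies $\sigma(\Gamma)$, which contains $E$. This proves the claim.

It remains to compute $G_1(E^*)$. Let $N_1$ be any finite subterm-closed set of group terms over $A$ that contains $A$, $1$, and all $\rho_j$. Let $N_2$ be the set of subterms of $\tau(\Gamma)$. These two sets have no symbol in common. Every solution of $\Gamma$ solves $\tau(\Gamma)$, so by Lemma 2.1, $\tau(\Gamma)$ has a solution in a countably infinite model of $\mathcal T_k$. Put this model and the group $H\times\mathbb Z$ on a common carrier in such a way that the finitely many values of $N_1$ and of $N_2$ are disjoint. Here $A$ is interpreted in the factor $H$. Interpret the remaining theories by any countably infinite models, and the remaining uninterpreted symbols arbitrarily.

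This is an infinite model of $\mathcal T\cup E^*$. It shows that $\approx_{E^*}^{\mathcal T}$ relates no term of $N_1$ to a term of $N_2$, and that on $N_1$ it is equality in $H$. Since $N_1$ may contain any given word, the last assertion of the lemma follows. Moreover, by Lemma 3.2, a maximal derivation for $E^*$ and $N_1\cup N_2$ ends with $P_1(K)$ the free product of $H$ and a finitely generated free group. By Lemma 3.3, $G_1(E)=G_1(E^*)\cong H*F_\omega$. ∎

**Theorem 4.2.** *Let $E$ range over the consistent sets of at most $n$ ground equations. Up to isomorphism, the groups $G_1(E)$ are exactly the groups $H*F_\omega$, where*

*(i) $H$ ranges over the $n$-relator groups if $n<\kappa$, and*

*(ii) $H$ ranges over all finitely presented groups if $n\ge\kappa$.*

*Proof.* For consistent $E$, Lemmas 3.2 and 3.3 give $G_1(E)\cong P_1(K)*F_\omega$, and $P_1(K)$ is finitely presented. Together with Lemma 4.1, this proves (ii). If $n<\kappa$, then $P_1(K)$ is an $n$-relator group by Lemmas 3.7, 3.9(i), and 3.10. Conversely, every $n$-relator group is obtained by taking its relations as $E$. This is the final computation in the proof of Lemma 4.1 with $N_2=\emptyset$. ∎

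Every positive integer is a threshold. To see this, let $\Lambda$ be the Leavitt algebra over $\mathbb Z/2\mathbb Z$ with a universal isomorphism $\Lambda^n\cong\Lambda^{n+1}$, where $n\ge1$. By [Ber74, Section 6], submodules of free $\Lambda$-modules are projective, finitely generated projective $\Lambda$-modules are free, and $\Lambda^j\cong\Lambda^k$ only if $j=k$ or $j,k\ge n$.

**Proposition 4.3.** *The theory of $\Lambda$-modules has threshold $n$.*

*Proof.* The free module on $x_0,\ldots,x_n$ is generated by $n$ elements. Assuming that these elements are zero allows the $n+1$ eliminations $x_j\approx0$. This cascade is consistent, so the threshold is at most $n$.

Now take a cascade of height less than $n$. For a prefix with balance $b$, let $L$ be the set of constants it does not eliminate, and let $M$ be the kernel of the map from $\Lambda^L$ onto the presented module. We show by induction that $M\cong\Lambda^j$ with $0\le j\le b$. For the empty prefix, $M=0$.

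After a further assumption, the kernel is projective and is generated by $b+1<n$ elements. It is therefore a direct summand of $\Lambda^{b+1}$, and so it is free of rank at most $b+1$. After a further elimination $x\approx t$, we have $M=\Lambda(x-t)\oplus M'$, where $M'$ is the new kernel. Thus $M'\cong\Lambda^{j'}$ with $\Lambda^{j'+1}\cong\Lambda^j$. Since $j<n$, we get $j'=j-1\le b-1$. Hence the balance is never negative. ∎

### 4.2. The word problem for a single ground equation

**Theorem 4.4.** *Suppose that each of $\mathcal T_2,\ldots,\mathcal T_m$ is a set of group axioms or has a decidable uniform word problem. Then the following are equivalent.*

*(i) There is an algorithm that decides $s\approx_E^{\mathcal T}t$, given $s$, $t$, and $E$ with $|E|\le1$.*

*(ii) Each $E$ with $|E|\le1$ has a decidable word problem.*

*(iii) $\kappa(\mathcal T_l)>1$ for $2\le l\le m$.*

*Proof.* Clearly (i) implies (ii). If (iii) fails, apply Lemma 4.1 with $n=1$ to a finitely presented group with an undecidable word problem. Then (ii) fails.

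Assume (iii). By Lemmas 3.5 and 3.9(i), all balances in a derivation for $E$ are 0 or 1. For each set of group axioms, consistency is automatic, and the condition of DEDUCE is decidable by Lemmas 3.13 and 3.14 and Theorem 2.2(ii). For the other theories, including $\mathcal T_0$, all side conditions are instances of the uniform word problem. Thus Phase II is effective on the subterms of $E$, $s$, and $t$. If it reaches $\bot$, then $s\approx_E^{\mathcal T}t$ holds. Otherwise, Lemma 3.2 gives the answer. ∎

Under a mild hypothesis, condition (iii) can be stated without cascades. The hypothesis holds, for example, for all nontrivial varieties of monoids, groups, lattices, and modules.

**Proposition 4.5.** *If a theory $\mathcal S$ has a consistent tight extension, then $\kappa(\mathcal S)>1$. The converse holds if some nontrivial model of $\mathcal S$ has a one-element subalgebra.*

*Proof.* Let $\mathcal S'$ be a consistent tight extension. Suppose that a cascade for $\mathcal S$ has height at most 1 and negative balance. It is also a cascade for $\mathcal S'$, and we work w.r.t. $\mathcal S'$. Its shortest prefix with negative balance has the form
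$$e_1,\delta_1,\ldots,e_k,\delta_k,\delta,$$
where the $e_j$ are assumptions and the other equations are eliminations.

We show by induction that the first $j$ pairs are equivalent to $\delta_1,\ldots,\delta_j$. Any interpretation of the constants not eliminated by $\delta_1,\ldots,\delta_j$ extends to a solution of these equations, and hence of the first $j$ pairs. The later equations contain only these constants. So for $j<k$, the assumption $e_{j+1}$ alone implies $\delta_{j+1}$, and the two are equivalent by tightness. For $j=k$, the same observation shows that $\delta$ holds under every interpretation. But $\delta$ has the form $x\approx t$ with $x$ not in $t$, which contradicts consistency.

For the converse, assume $\kappa(\mathcal S)>1$. Call an equation *neutral* if it follows w.r.t. $\mathcal S$ from a cascade for $\mathcal S$ of height at most 1 and balance 0 that eliminates none of the constants in the equation. The other constants of this cascade can be renamed at will. After such a renaming, we may apply a substitution to the cascade, so instances of neutral equations are neutral. We may also concatenate such cascades, so consequences of finitely many neutral equations are neutral.

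Let $\mathcal S'$ be the set of neutral equations, with the new constants read as variables. It contains $\mathcal S$, by the empty cascade. By the two closure properties and Birkhoff's completeness theorem, every equation valid in $\mathcal S'$ is neutral.

We show that $\mathcal S'$ is tight. Suppose that $\{e\}\models_{\mathcal S'}x\approx t$, with $x$ not in $t$. Then $R\cup\{e\}\models_{\mathcal S}x\approx t$ for a finite set $R$ of neutral equations. Take a cascade of height at most 1 and balance 0 that implies $R$ and eliminates no constant of $R$, $e$, or $x\approx t$. Append the assumption $e$ and the elimination $x\approx t$. The resulting cascade shows that $e[x:=t]$ is neutral. Hence $\{x\approx t\}\models_{\mathcal S'}e$.

Finally, suppose that $\mathcal S'$ is not consistent. Then $x\approx y$ is neutral. Appending it as an elimination to its cascade gives a cascade for $\mathcal S$ of height at most 1 and balance $-1$. This cascade is consistent, since all constants can be sent to the one-element subalgebra of a nontrivial model. This contradicts $\kappa(\mathcal S)>1$. ∎

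### 4.3. Varieties of semigroups, monoids, and groups

By [KS55], every nontrivial variety of semigroups contains one of the following varieties: left zero semigroups, right zero semigroups, null semigroups, semilattices, or abelian groups of some prime exponent.

**Corollary 4.6.** *Let $m=2$, and let $\mathcal T_2$ axiomatize a nontrivial variety $\mathcal V$.*

*(i) If $\mathcal V$ is a variety of semigroups or of groups, then $\kappa(\mathcal T_2)>1$.*

*(ii) If $\mathcal V$ is a variety of monoids, then $\kappa(\mathcal T_2)=\infty$ if $\mathcal V$ contains a nontrivial group, and $\kappa(\mathcal T_2)=1$ otherwise.*

*Consequently, if $\mathcal T_2$ has a decidable uniform word problem, then the word problem for a single ground equation w.r.t. $\mathcal T$ is decidable in case (i). In case (ii), it is decidable iff $\mathcal V$ contains a nontrivial group.*

*Proof.* If $\mathcal V$ contains a nontrivial group, then it contains $\mathbb Z/p\mathbb Z$ for some prime $p$, which is a linear model. Left zero, right zero, and null semigroups have the linear models $xy=x$, $xy=y$, and $xy=0$ on $\mathbb Z/2\mathbb Z$. In all these cases Lemma 3.5 applies. If a variety of semigroups contains all semilattices, then Lemma 3.13 and Proposition 4.5 apply.

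It remains to consider a variety of monoids that contains no nontrivial group. Its free monoid on one generator has no nontrivial cyclic group as a quotient. So the variety satisfies $x^k\approx x^{k+1}$ for some $k$. The assumption $xy\approx1$ implies $x^ky^k\approx1$, and hence
$$x\approx x^{k+1}y^k\approx x^ky^k\approx1 .$$
Then $y\approx1$ follows as well. These two eliminations give a consistent cascade of height 1 and balance $-1$. The last assertions follow from Theorem 4.4. ∎

**Example 4.7.** Let $g$ be an associative and commutative symbol. Its uniform word problem is decidable, with or without a unit or idempotence (see [Kap23]). A single ground equation over group symbols, uninterpreted symbols, and $g$ has a decidable word problem. This remains true if $g$ is given a unit, and also if $g$ is made idempotent. It fails if both are done.

Idempotent semigroups and monoids are among the extensions suggested in [Kim25]. Their finitely generated free algebras are finite and can be computed [GR52], so their uniform word problems are decidable. In combination with the group axioms, the word problem for a single ground equation is thus decidable for idempotent semigroups and undecidable for idempotent monoids.

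## 5. Conclusion

This paper has shown that nesting uninterpreted, semigroup, monoid, and group symbols does not increase the number of relators of any of the groups, up to a free factor. This gives a decision procedure for congruence closure modulo multiple groups when each group occurs in at most one equation, with no assumption that the groups are finite or that completion terminates. For arbitrary consistent disjoint theories, the threshold determines whether the number of relators is bounded by the number of equations or is unbounded.

In [Pig74], Pigozzi showed that decidability of the word problem without ground hypotheses is preserved by disjoint unions of equational theories. The Nelson–Oppen method gives the corresponding result for the uniform word problem [NO79, BT97], and Kapur developed modular congruence closure algorithms for associative and commutative symbols, including abelian groups [Kap23]. Neither combination result gives Corollary 3.16. The first allows no equation mixing the signatures among the hypotheses, and the second needs the uniform word problem for groups. Example 4.7 shows that the one-relation word problem, which lies between the two, is not preserved in general.

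Flattening and Lemma 3.2 come from this earlier work. The operations on cascades are Tietze transformations, and Lemma 3.5 is a form of the usual bound on the deficiency of a group by its abelianization [LS77]. Proposition 4.5 is modeled on Malcolmson's theorem that a ring satisfies the rank condition iff it has a nonzero weakly finite quotient [Mal80]. The undecidability for two equations in Corollary 3.16 is due to [MV26]. The contributions of this paper are the bound on the balances, the resulting bound on relators and decision procedure, and the classifications in Section 4.

Several questions remain. With additional semigroup or monoid symbols, Theorem 3.15 reduces the problem to the word problem for one-relation monoids, which is open [NB21, MV26]. The proof of Lemma 3.10 uses inverses, so it does not bound the number of relations of the semigroups and monoids defined by two or more ground equations. It would also be useful to know whether $\kappa(\mathcal S)>1$ is decidable when $\mathcal S$ is the theory of a given finite algebra.
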